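\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,booktabs,hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mL}{\mathcal{L}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\title[Optimal risk of overparameterized regression models]{Optimal risk of overparameterized regression models: \\ how far below double descent a network can go}
\author{Claude}
\date{Autonomous unpublished manuscript}

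\begin{document}

\begin{abstract}
We determine how small the risk of an overparameterized regression model can be when its Fisher information is prescribed. For a class of nonlinear models, Nakada and Imaizumi gave a risk bound with the same form as the risk of linear regression. It diverges when the ratio $\gamma=p/n$ of parameters to samples is one, and it contains a bias of order $r^2$, where $r$ is the radius of the parameter space. We optimize over all estimators and all regression models with Gaussian noise and identity Fisher information, of any depth. For fixed $\gamma>1$ and large $r$, the least minimax risk has the exact order $r^{2-2/\gamma}(\log r)^{1/\gamma}$. For $\gamma\le 1$, it has order $\gamma$ uniformly in $r\ge1$, so the peak disappears. Our bounds match up to absolute constants for all $\gamma$, including the transition near $\gamma=1$. The optimum is attained by a smooth staircase network and a likelihood estimator that penalizes sharpness. The lower bound exceeds Shannon's source--channel converse by the logarithmic factor. Technically, we locate a scale at which the Jacobian of the model has a small nuclear norm, and bound the mutual information by this norm. We also show that the bias $r^2$ is unavoidable under the third-derivative assumption of Nakada and Imaizumi, and that every ridge penalty incurs it in the staircase network.
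\end{abstract}

\maketitle

\section{Introduction}

We study the best possible risk of nonlinear regression with more parameters than samples.
Let $\Theta=\{\theta\in\R^p:\|\theta\|\le r\}$, and suppose that $n$ i.i.d.\ pairs are generated as
\begin{align}
    y_i=g_{\theta^*}(x_i)+\varepsilon_i,\qquad x_i\sim P,\quad \varepsilon_i\sim\mN(0,1),\quad \theta^*\in\Theta, \label{eq:model}
\end{align}
with $\varepsilon_i$ independent of $x_i$.
The Fisher information matrix is $F(\theta)=\Ep[\partial_\theta g_\theta(x)\,\partial_\theta g_\theta(x)^\top]$.
If $F(\theta)=I_p$, classical theory predicts a risk $\Ep\|\hat\theta-\theta^*\|^2\approx p/n$ as $n\to\infty$, whatever the form of $g$.
We ask how small the risk can be, under the same normalization, when $\gamma=p/n$ is not small.

For linear-in-feature models, the answer is well understood.
Their risk follows the \textit{double descent} curve \cite{belkin,hastie,mei}, and its peak at $\gamma=1$ appears for all nondegenerate feature maps \cite{holz}.
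With $r=\infty$, every estimator has worst-case risk at least $p/(n-p+1)$ for $p\le n$, whatever the isotropic covariate distribution \cite{mourtada}.
With finite $r$ and Gaussian covariates, tuned ridge regression is asymptotically minimax \cite{dicker}.
For large $r$, its risk has order $r$ at $\gamma=1$ and order $r^2$ for $\gamma>1$.
The latter order arises because the data carry no information on the null space of the design.

Several studies suggest that this picture extends to nonlinear models.
Nakada and Imaizumi \cite{ni} analyzed ridge-penalized maximum likelihood through the spectrum of the Fisher information matrix.
Under conditions on higher derivatives and with a vanishing penalty, their bound is a constant multiple of
\begin{align}
    \frac{\gamma}{1-\gamma}\mathbf 1\{\gamma<1\}+\frac{1}{\gamma-1}\mathbf 1\{\gamma>1\}+r^2. \label{eq:ni}
\end{align}
They applied it to parallel deep networks and proposed using such bounds to design architectures.
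Lee and Courtade \cite{lee} proved that linear models are the most favorable generalized linear models, up to a constant.
Seroussi and Zeitouni \cite{sz} derived lower bounds of Marchenko--Pastur type for two-layer networks.

These results leave open whether some architecture with the same Fisher information does much better than \eqref{eq:ni}.
The Bayesian Cram\'er--Rao bounds \cite{gill,aras} hold for general models, but they are at most of order $\gamma$ and do not grow with $r$.
Information theory offers a different benchmark.
If a $p$-dimensional Gaussian vector of norm about $r$ is sent through $n$ uses of a Gaussian channel with power $r^2$, the least distortion has order $r^{2-2/\gamma}$ \cite{shannon}; see Wu and Verd\'u \cite{wv} for a comparison with linear encoders.
However, the codes that attain this value are discontinuous, their $n$ outputs are designed jointly, and their guarantee is an average over $\theta^*$.
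They are not regression models with finite Fisher information.

\subsection{Result Overview}
For $r\ge1$ and $\gamma\ge1$, we define
\begin{align}
    \rho=r^{2-2/\gamma},\qquad \ell=1+\log\rho,\qquad \Psi_\gamma(r)=\rho\,\ell^{1/\gamma}. \label{eq:psi}
\end{align}
For $\gamma<1$, we set $\Psi_\gamma(r)=\gamma$.
Our first contribution is the following characterization.

\begin{theorem}[informal statement of Theorems \ref{thm:lower} and \ref{thm:upper} and Corollary \ref{cor:curve}]
    If $\min\{n,p\}\gtrsim\log^2(er)$, then, up to absolute constants,
    \begin{align*}
        \inf_{(P,g):\,F(\theta)\equiv I_p}\ \inf_{\hat\theta}\ \sup_{\theta^*\in\Theta}\Ep\|\hat\theta-\theta^*\|^2\ \asymp\ \Psi_\gamma(r).
    \end{align*}
\end{theorem}

This result has three consequences, which Table \ref{tab} summarizes.
(i) The bias in \eqref{eq:ni} can be reduced by a power of $r$. For example, the optimal risk at $p=2n$ has order $r\sqrt{\log r}$.
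(ii) The peak can be removed. At $p=n$, the optimal risk is bounded by a constant that does not depend on $r$.
(iii) For $\gamma>1$, no model with bounded Fisher information comes within a constant factor of Shannon's benchmark as $r$ grows, however deep or high-dimensional it is.

\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\toprule
 & $\gamma=1$ & fixed $\gamma>1$\\
\midrule
Upper bound \eqref{eq:ni} \cite{ni} & $\infty$ & $r^2$\\
Gaussian linear regression, best estimator \cite{dicker} & $r$ & $r^2$\\
Bayesian Cram\'er--Rao lower bounds \cite{gill,aras} & $1$ & $1$\\
Shannon's benchmark \cite{shannon,wv} & $1$ & $r^{2-2/\gamma}$\\
Best model with $F\equiv I_p$ (this paper) & $1$ & $r^{2-2/\gamma}(\log r)^{1/\gamma}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Order of the risk for large $r$, after $n,p\to\infty$.\label{tab}}
\end{table}

Our second contribution explains why \eqref{eq:ni} does not show this gain.
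For nearly linear models, which include the models \eqref{eq:model} that satisfy the third-derivative assumption of \cite{ni}, every estimator has risk of order at least $r^2$ when $\gamma>1$.
Moreover, the ridge-penalized estimator has risk of order $r^2$ even in our optimal network.

\subsection{Technical Point}
The optimal network has about $2\gamma$ hidden units, whose activation is a smooth staircase with flat treads and narrow risers.
When all units lie on treads, the response is a combination of several integers, so one real number carries several coarse measurements of $\theta^*$.
Packing quantized values into one number goes back to Shannon \cite{shannon}, and our random biases are the classical dither \cite{schuchman}.
The estimator favors parameters at which few samples have a nonzero gradient, in the spirit of flat minima \cite{hs}.

The logarithm has the following heuristic origin.
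Let $L$ be the length of a step, and let a fraction $\alpha$ of the samples meet a riser.
Narrow risers are steep, so keeping $F=I_p$ shrinks the signal by $\sqrt\alpha$, which costs $\frac12\log(1/\alpha)$ nats per sample.
A sample on a riser spends $\log L$ nats on details of $\theta^*$ that are too fine to be recovered.
The sum $\frac12\log(1/\alpha)+\alpha\log L$ is smallest at $\alpha\asymp1/\log L$.

The main difficulty is to prove that every model pays this price.
The usual converse bounds the mutual information through the Frobenius norm of the Jacobian, and gives only $r^{2-2/\gamma}$.
We show that a model close to this value must have a scale at which its smoothed Jacobian has a small \textit{nuclear} norm.
We then bound the mutual information by the nuclear norm.
For this step, we combine the comparison of Wasserstein and Zolotarev distances \cite{bh,rio,bb} with the Wasserstein continuity of entropy \cite{pw}.

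\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{op}$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms.
For $H:\R^p\to\R^n$, $\nabla H$ is the $n\times p$ Jacobian.
$I(\cdot\,;\cdot)$ and $h(\cdot)$ are mutual information and differential entropy in nats, and $W_2$ is the quadratic Wasserstein distance.
We often use the maximum entropy bound $h(T)\le\frac N2\log(2\pi e\,\Ep\|T\|^2/N)$ for $T\in\R^N$.
The constants in $\lesssim$ and $\asymp$ are absolute, and $C_\gamma$ depends only on $\gamma$.

\section{Problem Setting and Basic Decomposition}

\subsection{Problem Setting: Minimax Risk of a Model}
A \textit{model} $\mM=(P,g)$ consists of a distribution $P$ on an arbitrary measurable space and a jointly measurable function $g_\theta(x)\in\R$.
We require $\theta\mapsto g_\theta(x)$ to be Lipschitz on $\Theta$ for each $x$, with no bound on the Lipschitz constant.
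This covers networks of any depth with ReLU or smooth activations.
By the theorems of Rademacher and Fubini, the gradient in $F(\theta)$ exists $P$-almost surely for almost every $\theta$.
The minimax risk of $\mM$ under \eqref{eq:model} is
\begin{align*}
    \mR(\mM)=\inf_{\hat\theta}\sup_{\theta^*\in\Theta}\Ep\|\hat\theta-\theta^*\|^2,
\end{align*}
where $\hat\theta$ ranges over measurable functions of $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)^\top$.

\subsection{Decomposition of Information by Scale} \label{sec:decomp}
We reveal the parameter gradually along a Brownian path, as in stochastic localization \cite{eldan}.
Let $(B_t)_{t\in[0,1]}$ be a standard Brownian motion in $\R^p$, independent of the covariates and the noise.
Put $U=B_1$ and $S_s=B_{1-s}$.
Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function, and let $\psi$ act coordinatewise.
It is $1$-Lipschitz.
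We take the prior
\begin{align*}
    \theta^*=r\psi(U)/\sqrt p,
\end{align*}
which is uniform on a cube inside $\Theta$.
Then $Y=G(U)+\varepsilon$ with $G(u)=(g_{r\psi(u)/\sqrt p}(x_i))_{i\le n}$.
Given $X$, the map $G$ is bounded and Lipschitz.

For $s\in(0,1]$, we define $J(s)=I(U;Y\mid S_s,X)$.
This is the information in the data about details of $U$ below the scale $\sqrt s$.
For $t<s$, the chain $S_s\to S_t\to U\to Y$ is Markov given $X$, so
\begin{align}
    J(s)=I(S_t;Y\mid S_s,X)+J(t). \label{eq:chain}
\end{align}
In particular, $J$ is nondecreasing, and $J(1)=I(S_t;Y\mid X)+J(t)$ because $S_1=0$.

\section{Assumption and Main Result}

\subsection{Assumption}
The lower bound needs only one condition.

\begin{assumption}[Bounded Fisher trace] \label{asmp}
    $\tr F(\theta)=\Ep\|\partial_\theta g_\theta(x)\|^2\le p$ for almost every $\theta\in\Theta$.
\end{assumption}

Some normalization is necessary, since multiplying $g$ by a large number effectively removes the noise.
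Assumption \ref{asmp} places no restriction on higher derivatives, and it allows a singular Fisher information matrix.

\subsection{Main Statement}
We first give the lower bound and then the network that attains it.
The proofs are outlined in Section \ref{sec:outline} and completed in the appendix.

\begin{theorem}[Lower Bound for All Models] \label{thm:lower}
    There is an absolute constant $c>0$ such that, for all $p\ge n\ge1$ and $r\ge1$, every model satisfying Assumption \ref{asmp} obeys
    \begin{align*}
        \mR(\mM)\ge c\,\Psi_\gamma(r).
    \end{align*}
\end{theorem}

\subsubsection{Staircase Network}
Given $p\ge n$ and $r\ge1$, we set
\begin{align}
    k=\lceil2\gamma\rceil,\quad L=e^{30}\sqrt{\Psi_\gamma(r)},\quad \lambda=\log L,\quad \eta=\frac1{k\lambda},\quad A=\frac Lk\sqrt{\frac3{2\lambda}}. \label{eq:param}
\end{align}
Fix $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, $\chi'>0$ on $(0,1)$, and $\int(\chi')^2=2$.
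Such a function exists: the first three conditions define a convex set, on which $\int(\chi')^2$ has infimum $1$ and is unbounded.
The activation is
\begin{align*}
    \sigma(t)=\lfloor t\rfloor+\chi\big((t-\lfloor t\rfloor)/\eta\big).
\end{align*}
It is smooth, and $\sigma'(t)\ne0$ exactly when $t-\lfloor t\rfloor\in(0,\eta)$.
It also satisfies
\begin{align}
    |\sigma(t)-t|\le1,\qquad |\sigma(t)-\lceil t\rceil|\le1,\qquad \sigma(t)=\lceil t\rceil\ \text{ if }\sigma'(t)=0. \label{eq:sigma}
\end{align}
The covariate is $x=(a_l,v_l,b_l)_{l\le k}$, with independent components $a_l\sim\mathrm{Unif}[-1,1]$, $v_l\sim\mN(0,I_p)$, and $b_l\sim\mathrm{Unif}[0,1]$.
The network applies one filter $\theta$ to $k$ patches and sums the gated outputs:
\begin{align}
    g_\theta(x)=A\sum_{l=1}^k a_l\,\sigma\big(v_l^\top\theta/L+b_l\big). \label{eq:net}
\end{align}
We estimate $\theta^*$ by maximum likelihood with a sharpness penalty:
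\begin{align}
    \hat\theta\in\argmin_{\theta\in\Theta}\mL(\theta),\qquad
    \mL(\theta)=\sum_{i=1}^n(y_i-g_\theta(x_i))^2+\lambda\sum_{i=1}^n\mathbf 1\{\partial_\theta g_\theta(x_i)\ne0\}. \label{eq:est}
\end{align}
The objective is jointly Borel and lower semicontinuous in $\theta$, so a measurable minimizer exists. Any such minimizer may be used.

\begin{theorem}[Attainability] \label{thm:upper}
    The network \eqref{eq:net} satisfies $F(\theta)=I_p$ for every $\theta\in\R^p$.
    There is an absolute constant $C$ such that, if $r\ge1$ and $p\ge n\ge270\log^2(er)$, the estimator \eqref{eq:est} satisfies
    \begin{align*}
        \sup_{\theta^*\in\Theta}\Ep\|\hat\theta-\theta^*\|^2\le C\,\Psi_\gamma(r).
    \end{align*}
\end{theorem}

\subsubsection{The Optimal Risk Curve}
Adding the case $\gamma<1$ gives the whole curve.

\begin{corollary}[Optimal Risk] \label{cor:curve}
    If $r\ge1$ and $\min\{n,p\}\ge270\log^2(er)$, then $\inf_{\mM}\mR(\mM)\asymp\Psi_\gamma(r)$.
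    The infimum may be taken either over all models satisfying Assumption \ref{asmp} or over smooth models with $F\equiv I_p$.
\end{corollary}

In particular, the optimal risk stays bounded as $r$ grows if and only if $\gamma\le1+O(1/\log r)$.

\begin{remark}[General Fisher spectrum]
Suppose that $F\equiv F_p^*$ has eigenvalues in $[\underline\lambda,\overline\lambda]$, and that the loss is $(\hat\theta-\theta^*)^\top F_p^*(\hat\theta-\theta^*)$ as in \cite{ni}.
Put $\bar r=\overline\lambda^{1/2}r$ and assume the conditions of Corollary \ref{cor:curve} for $\bar r$.
Then the optimal risk lies between constant multiples of $(\underline\lambda/\overline\lambda)\Psi_\gamma(\bar r)$ and $\Psi_\gamma(\bar r)$.
To see this, apply the lower bound to the parameter $\overline\lambda^{1/2}\theta$ and the upper bound to $(F_p^*)^{1/2}\theta$.
\end{remark}

\begin{remark}[Prediction risk]
The network \eqref{eq:net} satisfies
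\begin{align*}
    \frac{\|\theta-\theta'\|^2}{2k\lambda}\le\|g_\theta-g_{\theta'}\|_{L^2(P)}^2\le\|\theta-\theta'\|^2.
\end{align*}
The right inequality follows from $F\equiv I_p$.
The left one follows from Jensen's inequality and $\int_0^1\{\sigma(t+b)-\sigma(t'+b)\}db=t-t'$.
Hence Theorem \ref{thm:upper} also bounds the prediction risk, while the squared $L^2$ diameter of the class is at least $2r^2/(k\lambda)$.
\end{remark}

\subsection{Proof Outline of Theorems \ref{thm:lower} and \ref{thm:upper}} \label{sec:outline}

\subsubsection{Useful and Wasted Information}
Suppose that risk $R$ is attainable, and put $d=R/r^2$.
The total information $J(1)$ splits into a useful part $J(1)-J(d)$ and a wasted part $J(d)$.
The useful part must be at least $\frac p2\log(1/d)-O(p)$.
The wasted part is spread over $m\asymp1+\log R$ dyadic scales above the noise level, so one of these scales carries at most $J(d)/m$.
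We smooth $G$ at that scale and show that the expected nuclear norm of the resulting Jacobian is $O(r\sqrt{nJ(d)/m})$.

\subsubsection{Nuclear Norm Bound}
The next lemma turns this estimate into a bound on information.

\begin{lemma} \label{lem:nuclear}
    Let $H:\R^p\to\R^n$ be $C^1$ with a bounded Jacobian, and let $U\sim\mN(0,I_p)$ and $Z\sim\mN(0,I_n)$ be independent. Then
    \begin{align*}
        I(U;H(U)+Z)\le7(n+p)+14\,\Ep\|\nabla H(U)\|_*.
    \end{align*}
\end{lemma}

Applied at noise variance $r^2/m$, it gives $J(1)\le\frac n2\log(r^2/m)+J(d)+O(p)$.
The term $J(d)$ cancels in the useful part.
Thus the effective power of the model is $r^2/m$ instead of $r^2$.

\subsubsection{Counting Activation Patterns}
For Theorem \ref{thm:upper}, we round the pre-activations of a candidate $\theta$ to integers.
The candidates at distance about $DL$ from $\theta^*$ produce at most $(CD)^p$ patterns.
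Because the gates $a_l$ are random, a wrong pattern fits one sample with probability of order $D^{-k}+1/(AD)$, up to a factor exponential in $k$.
A candidate can fit more easily by using a riser, and the penalty $\lambda$ offsets this advantage.
A union bound completes the argument.

\section{Risks of Specific Models}

We now return to the models and the estimator considered in \cite{ni}.

\subsection{Nearly Linear Models}
For $g$ of class $C^3$ in $\theta$, let $f_\theta(y\mid x)$ be the likelihood of \eqref{eq:model}, and define
\begin{align*}
    \beta^2=\sum_{j=1}^p\sup_{x,y}\sup_{\theta\in\Theta}\big\|\partial_{\theta_j}\partial_\theta\partial_\theta^\top\log f_\theta(y\mid x)\big\|_{op}^2.
\end{align*}
Assumption 3 of \cite{ni} requires $\beta\to0$.

\begin{proposition} \label{prop:linear}
    Let $p>n$. Suppose that $g_\theta(x)=g_0(x)+\phi(x)^\top\theta+e_\theta(x)$ with $\sup_{\theta\in\Theta}\Ep[e_\theta(x)^2]\le\delta^2$. Then
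    \begin{align*}
        \mR(\mM)\ge\frac2{\pi e}\Big(1-\frac1\gamma\Big)\frac{r^2}{(1+\delta^2)^{1/(\gamma-1)}}.
    \end{align*}
    If $\beta<\infty$, such a representation holds with $\delta^2=\beta r^3/12$.
\end{proposition}

Therefore, for the models \eqref{eq:model} with $\beta\to0$, no estimator improves the order of the term $r^2$ in \eqref{eq:ni} when $\gamma>1$.
A risk $o(r^2)$ requires a departure from linearity much larger than the noise.

\subsection{Ridge Penalty in the Staircase Network}
Nonlinearity alone is not enough.
Let $\hat\theta_\tau$ be any minimizer over $\Theta$ of $n^{-1}\sum_i(y_i-g_\theta(x_i))^2+\tau\|\theta\|^2$.

\begin{proposition} \label{prop:ridge}
    Consider the network \eqref{eq:net} with fixed $r\ge1$, $\|\theta^*\|=r$, and $p/n\to\gamma>1$.
    With probability tending to one, simultaneously for all $\tau>0$,
    \begin{align*}
        \|\hat\theta_\tau-\theta^*\|\ge(1-\gamma^{-1/2})\,r-C_\gamma\sqrt{\Psi_\gamma(r)}.
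    \end{align*}
\end{proposition}

Since $\Psi_\gamma(r)=o(r^2)$, even the best data-dependent ridge penalty has risk of order $r^2$.
The network has interpolators of small norm far from $\theta^*$, and the ridge penalty prefers them to every parameter near $\theta^*$.

\section{Discussion}

\subsection{Interpretation of Results}
Gaussian linear regression and the staircase network have the same parameter space, the same noise, and the same Fisher information at every parameter.
Nevertheless, their minimax risks differ by a power of $r$.
Thus the Fisher information does not determine the order of the risk once $p\ge n$, although it does determine the best possible order.

The proof of Theorem \ref{thm:lower} uses the design only through $\sum_i\Ep\|\partial_\theta g_\theta(x_i)\|^2\le np$.
It therefore applies to deterministic designs, that is, to every Lipschitz encoder $\Theta\to\R^n$ whose Jacobian has squared Frobenius norm at most $np$.
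By Theorem \ref{thm:upper}, designing the $n$ measurements jointly gains at most a constant factor over i.i.d.\ sampling.

\subsection{Scope of the Results}
We treat scalar responses, as in the regression applications of \cite{ni}, and we take the noise to be Gaussian rather than truncated Gaussian.
Without a restriction of this kind the question is trivial, since observations from $\mN(\theta,I_p)$ give risk $\gamma$.
The optimal network is an extremal example: its activation and covariate distribution are chosen using $\gamma$ and $r$.
Our absolute constants are very large and have not been optimized.
We do not claim that \eqref{eq:est} can be computed efficiently.

\section{Conclusion and Future Research}
We have found the least risk of regression models with a given Fisher information, up to absolute constants and at every ratio $p/n$.
Relative to the double descent bound \eqref{eq:ni}, the peak can be removed and the bias can be lowered to $r^{2-2/\gamma}(\log r)^{1/\gamma}$, but no further.
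It remains open whether this rate is attainable in polynomial time.
It is also open what the best rate becomes if the model is free but the estimator must use a ridge penalty.

\appendix

\section{Proof of Lemma \ref{lem:nuclear}}

We use the following inequality.
It is due to Rio \cite{rio} in dimension one and to Bo{\l}botowski and Bouchitt\'e \cite[Theorem 3.1]{bb} in general; see also \cite{bh}.
For completeness, we derive it by Lasry--Lions regularization \cite{ll}.

\begin{lemma} \label{lem:rio}
    Let $\mu$ and $\mu'$ be distributions on $\R^N$ with finite second moments.
    Then $W_2^2(\mu,\mu')\le4\sup_u\int u\,d(\mu'-\mu)$, where $u$ ranges over bounded smooth functions with $\|\nabla^2u\|_{op}\le1$.
\end{lemma}

\begin{proof}
By Kantorovich duality, $\frac12W_2^2=\sup_f\{\int Qf\,d\mu'-\int f\,d\mu\}$.
Here $f$ is bounded and continuous, and $Qf(y)=\inf_x\{f(x)+\frac12\|x-y\|^2\}$.
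Put $u(z)=\sup_y\{Qf(y)-\|y-z\|^2\}$, so that $Qf\le u\le f$.
The function $u(z)+\|z\|^2$ is a supremum of affine functions and hence is convex.
Since $c(y)=Qf(y)-\frac12\|y\|^2$ is concave,
\begin{align*}
    u(z)-\|z\|^2=\sup_y\big\{c(y)-\tfrac12\|y-2z\|^2\big\}
\end{align*}
is a partial supremum of a jointly concave function and hence is concave.
Thus the mollifications of $u/2$ are admissible, and they converge boundedly to $u/2$.
The claim follows from $\int Qf\,d\mu'-\int f\,d\mu\le\int u\,d(\mu'-\mu)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nuclear}]
Write $N=n+p$, $K=\Ep\|\nabla H(U)\|_*$, and $W=H(U)+Z$.

\textbf{Step (i). Approximate independence}:
Let $U'$ be an independent copy of $U$.
Let $\mu$ and $\mu'$ be the laws of $(U,H(U))$ and $(U',H(U))$.
Put $U_t=U\cos t+U'\sin t$ and $\dot U_t=-U\sin t+U'\cos t$.
These are independent standard Gaussian vectors, and $U=U_t\cos t-\dot U_t\sin t$.
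For $u$ as in Lemma \ref{lem:rio}, Gaussian integration by parts in $\dot U_t$ gives
\begin{align*}
    \frac d{dt}\Ep\,u(U_t,H(U))
    &=\Ep\big[\nabla_1u(U_t,H(U))^\top\dot U_t\big]\\
    &=-\sin t\ \Ep\tr\big(\nabla^2_{12}u(U_t,H(U))\,\nabla H(U)\big).
\end{align*}
The $p\times n$ block $\nabla_{12}^2u$ has operator norm at most one, so the derivative is at most $K\sin t$.
Integrating over $[0,\pi/2]$ and applying Lemma \ref{lem:rio}, we obtain $W_2^2(\mu,\mu')\le4K$.

\textbf{Step (ii). One scale}:
This step follows the argument of \cite{pw}.
Couple $T\sim\mu$ and $T'\sim\mu'$ so that $\Ep\|T-T'\|^2\le4K$, and let $\bar Z\sim\mN(0,I_N)$ be independent of both.
Let $e^{-\varphi}$ be the density of $T+\bar Z$. Then
\begin{align*}
    \nabla\varphi(w)=\Ep[\bar Z\mid T+\bar Z=w],\qquad \nabla^2\varphi(w)=I_N-\Cov(T\mid T+\bar Z=w)\preceq I_N.
\end{align*}
Nonnegativity of relative entropy, Taylor's formula, and the Cauchy--Schwarz inequality yield
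\begin{align*}
    h(T'+\bar Z)\le\Ep\,\varphi(T'+\bar Z)
    &\le h(T+\bar Z)+\Ep\big[\nabla\varphi(T+\bar Z)^\top(T'-T)\big]+\tfrac12\Ep\|T'-T\|^2\\
    &\le h(T+\bar Z)+2\sqrt{NK}+2K.
\end{align*}
Since $\mu'$ is the product of the marginals of $\mu$, the difference $h(T'+\bar Z)-h(T+\bar Z)$ equals $I(U+Z';W)$, where $Z'\sim\mN(0,I_p)$ is independent of $(U,Z)$.

Now realize $U=B_1$ and $S_s=B_{1-s}$ as in Section \ref{sec:decomp}.
The pair $(U,(U+Z')/2)$ has the same law as $(U,S_{1/2})$. Hence
\begin{align}
    I(S_{1/2};W)\le2\sqrt{NK}+2K. \label{eq:onescale}
\end{align}

\textbf{Step (iii). All scales}:
Conditionally on $S_s=z$, apply \eqref{eq:onescale} to the map $u\mapsto H(z+\sqrt s\,u)$.
Averaging over $z$ with Jensen's inequality gives
\begin{align*}
    I(S_{s/2};W\mid S_s)\le2s^{1/4}\sqrt{NK}+2s^{1/2}K.
\end{align*}
Since $H$ is Lipschitz, the maximum entropy bound shows that $I(U;W\mid S_s)\to0$ as $s\to0$.
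We sum over $s=1,\frac12,\frac14,\dots$ by the chain rule, as in \eqref{eq:chain}, and obtain
\begin{align*}
    I(U;W)\le\frac{2\sqrt{NK}}{1-2^{-1/4}}+\frac{2K}{1-2^{-1/2}}\le14\sqrt{NK}+7K\le7N+14K. &\qedhere
\end{align*}
\end{proof}

\section{Proof of Main Results}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $R>0$, and suppose that some estimator $\hat\theta$ has risk at most $R$ throughout $\Theta$.
We show that $R\ge c\Psi_\gamma(r)$.
Since $\ell\le\rho\le r^2$, we have $\Psi_\gamma(r)=r^2(\ell/r^2)^{1/\gamma}\le r^2$.
We may therefore assume that $d:=R/r^2<1/2$.

We use the prior and the notation of Section \ref{sec:decomp}.
Assumption \ref{asmp} gives $\Ep\|\nabla G(U)\|_F^2\le nr^2$.
Define $G_s(z)=\int G(z+\sqrt s\,u)\,d\mN(0,I_p)(u)$, so that $G_s(S_s)=\Ep[G(U)\mid S_s,X]$.
The Gaussian Poincar\'e inequality, applied conditionally on $(S_s,X)$, yields
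\begin{align}
    \Ep\|Y-G_s(S_s)\|^2\le n(1+r^2s). \label{eq:poincare}
\end{align}
With $s=1$, the maximum entropy bound gives $J(1)\le\frac n2\log(1+r^2)$.

\textbf{Step (i). Useful information}:
The vector $\tilde U=S_d/\sqrt{1-d}$ is standard Gaussian, and
\begin{align*}
    \Ep\|\tilde U-U\|^2=2p\big(1-\sqrt{1-d}\big)\le2pd.
\end{align*}
Thus $\psi(\tilde U)$ is uniform on $(-1,1)^p$ and independent of $X$.
By the triangle inequality,
\begin{align*}
    \Ep\|\psi(\tilde U)-\sqrt p\,\hat\theta/r\|^2\le(\sqrt2+1)^2pd\le6pd.
\end{align*}
Using \eqref{eq:chain} and the maximum entropy bound, we get
\begin{align}
    J(1)-J(d)=I(\psi(\tilde U);Y\mid X)\ge p\log2-\frac p2\log(12\pi ed)\ge\frac p2\log\frac{r^2}{26R}. \label{eq:useful}
\end{align}
Together with $J(1)\le\frac n2\log(2r^2)$, this gives the Shannon-type bound
\begin{align}
    R\ge\rho/52. \label{eq:shannon}
\end{align}
If $R<1$, then $\ell<1+\log52<5$, and \eqref{eq:shannon} proves the theorem.
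From now on, we assume $R\ge1$.

\textbf{Step (ii). Choice of a scale}:
Let $m\ge1$ be the integer with $4^{m-1}\le R<4^m$.
Consider the scales $s_j=2^j/r^2$ for $j=0,\dots,m-1$.
They satisfy $s_j\le d$.
Since $r^2\ge R\ge4^{m-1}$, they also satisfy $s_j\le2^{1-m}\le1/m$.
The sum $\sum_j\{J(s_j)-J(s_j/2)\}$ telescopes and is at most $J(d)$.
Hence there is $s\le d$ such that
\begin{align}
    \frac1{r^2}\le s\le\frac1m,\qquad J(s)-J(s/2)\le\frac{J(d)}m. \label{eq:scale}
\end{align}

\textbf{Step (iii). Nuclear norm at this scale}:
The vector $\xi=(S_{s/2}-S_s)/\sqrt{s/2}$ is standard Gaussian and independent of $(S_s,X)$.
Put $\hat\xi=\Ep[\xi\mid Y,S_s,X]$.
A distribution with mean $b$ has relative entropy at least $\|b\|^2/2$ with respect to $\mN(0,I_p)$.
Therefore, by \eqref{eq:chain} and \eqref{eq:scale},
\begin{align*}
    \Ep\|\hat\xi\|^2\le2I(\xi;Y\mid S_s,X)=2\{J(s)-J(s/2)\}\le2J(d)/m.
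\end{align*}
Gaussian integration by parts in $\xi$ and the tower property give
\begin{align*}
    \sqrt{s/2}\ \nabla G_s(S_s)=\Ep\big[G(U)\xi^\top\mid S_s,X\big]=\Ep\big[(Y-G_s(S_s))\,\hat\xi^\top\mid S_s,X\big].
\end{align*}
The nuclear norm is convex, and $\|ab^\top\|_*=\|a\|\|b\|$.
By the Cauchy--Schwarz inequality, \eqref{eq:poincare}, and $1+r^2s\le2r^2s$, we obtain
\begin{align}
    \Ep\|\nabla G_s(S_s)\|_*\le\sqrt{\frac2s}\,\sqrt{2nr^2s}\,\sqrt{\frac{2J(d)}m}=r\sqrt{\frac{8nJ(d)}m}. \label{eq:nuc}
\end{align}

\textbf{Step (iv). Improved bound on the total information}:
Put $\omega=r/\sqrt m$ and $W=G_s(S_s)+\omega Z$, with an independent $Z\sim\mN(0,I_n)$.
By \eqref{eq:scale}, we have $1\le r^2s\le\omega^2$, so \eqref{eq:poincare} gives $\Ep\|Y-W\|^2\le3n\omega^2$.
Given $X$, the chain $Y\to S_s\to W$ is Markov. Hence
\begin{align*}
    J(1)&=I(Y;W\mid X)+h(Y\mid W,X)-\frac n2\log(2\pi e)\\
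    &\le I(S_s;W\mid X)+\frac n2\log(3\omega^2).
\end{align*}
Given $X$, the map $H(u)=G_s(\sqrt{1-s}\,u)/\omega$ is smooth and has a bounded Jacobian.
We apply Lemma \ref{lem:nuclear} to it with the Gaussian vector $S_s/\sqrt{1-s}$, average over $X$, and use \eqref{eq:nuc}:
\begin{align*}
    I(S_s;W\mid X)\le14p+14\sqrt{8nJ(d)}\le14p+392n+J(d).
\end{align*}
Consequently,
\begin{align}
    J(1)-J(d)\le406p+\frac n2\log\frac{3r^2}m. \label{eq:total}
\end{align}

\textbf{Step (v). Combination}:
From \eqref{eq:useful} and \eqref{eq:total}, we have $r^2/(26R)\le e^{812}(3r^2/m)^{1/\gamma}$, and so $R\gtrsim\rho\,m^{1/\gamma}$.
By \eqref{eq:shannon}, $\ell\le1+\log52+m\log4\le7m$.
Thus $R\gtrsim\rho\,\ell^{1/\gamma}=\Psi_\gamma(r)$.
\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We write $x_i=(a_{il},v_{il},b_{il})_{l\le k}$, $a_i=(a_{il})_{l\le k}$, and $t_{il}(\theta)=v_{il}^\top\theta/L+b_{il}$.
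Since $1\le\Psi_\gamma(r)\le\rho^2$, the parameters in \eqref{eq:param} satisfy
\begin{align}
    2\gamma\le k\le3\gamma,\qquad 30\le\lambda\le30+\log\rho\le30\min\{\ell,\log(er)\}. \label{eq:range}
\end{align}

\textbf{Step (i). Fisher information}:
We have $\partial_\theta g_\theta(x_i)=(A/L)\sum_la_{il}\sigma'(t_{il}(\theta))v_{il}$.
The $a_{il}$ are independent and centered, with variance $1/3$.
Since $\sigma'$ has period one, $\Ep[\sigma'(t_{il}(\theta))^2\mid v_{il}]=\int_0^1(\sigma')^2=2/\eta$.
Therefore
\begin{align*}
    F(\theta)=\frac{A^2}{L^2}\cdot\frac k3\cdot\frac2\eta\,I_p=I_p.
\end{align*}
Moreover, $k\le3p/n\le p$, so the vectors $(a_{il}v_{il})_{l\le k}$ are almost surely linearly independent for each $i$.
On this event, for every $\theta$, the gradient $\partial_\theta g_\theta(x_i)$ vanishes if and only if $\sigma'(t_{il}(\theta))=0$ for all $l$.

\textbf{Step (ii). A good event}:
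Fix $\theta^*\in\Theta$, and let $V$ be the $nk\times p$ matrix with rows $v_{il}^\top$.
Define
\begin{align*}
    E=\big\{\mL(\theta^*)\le4n,\ \|V\|_{op}\le3\sqrt{nk}\big\}.
\end{align*}
Each sample has a nonzero gradient at $\theta^*$ with probability at most $k\eta=1/\lambda$.
By Chernoff's bound, more than $2n/\lambda$ samples do so with probability at most $e^{-n/(3\lambda)}$.
Also $\Pp(\|\varepsilon\|^2>2n)\le e^{-n/7}$.
Finally, $\Pp(\|V\|_{op}>\sqrt{nk}+\sqrt p+t)\le e^{-t^2/2}$ by \cite[Theorem II.13]{ds}, and $p\le nk$.
It follows that $\Pp(E^c)\le3e^{-n/(3\lambda)}$.

\textbf{Step (iii). Reduction to finitely many patterns}:
Let $\mathcal T$ be a maximal $L$-separated subset of $\Theta$, and let $\mathcal Z=\{z\in\mathbb Z^{n\times k}:\sum_{i,l}|z_{il}|\le4nk\}$.
Both sets are deterministic, and
\begin{align*}
    |\mathcal Z|\le e^{4nk}\Big(\sum_{j\in\mathbb Z}e^{-|j|}\Big)^{nk}\le e^{5nk}.
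\end{align*}
For $(\theta_0,z)\in\mathcal T\times\mathcal Z$, define $\Delta_i=(\Delta_{il})_{l\le k}$ and $\zeta_i$ by
\begin{align*}
    \Delta_{il}=\lceil t_{il}(\theta_0)\rceil+z_{il}-\sigma(t_{il}(\theta^*)),\qquad \zeta_i=\varepsilon_i-A\,a_i^\top\Delta_i.
\end{align*}
We also define
\begin{align*}
    w(\zeta)=\max\big\{e^{-\zeta^2},\ e^{-\lambda-(|\zeta|-Ak)_+^2}\big\}\le1,\qquad \Pi(\theta_0,z)=\prod_{i=1}^nw(\zeta_i).
\end{align*}

Suppose that $E$ occurs.
Choose $\theta_0\in\mathcal T$ with $\|\hat\theta-\theta_0\|\le L$, and set $z_{il}=\lceil t_{il}(\hat\theta)\rceil-\lceil t_{il}(\theta_0)\rceil$.
Then $\sum_{i,l}|z_{il}|\le nk+\sqrt{nk}\,\|V\|_{op}\le4nk$, so $z\in\mathcal Z$.
For this pair,
\begin{align*}
    y_i-g_{\hat\theta}(x_i)=\zeta_i+A\sum_{l=1}^ka_{il}\big\{\lceil t_{il}(\hat\theta)\rceil-\sigma(t_{il}(\hat\theta))\big\}.
\end{align*}
By \eqref{eq:sigma} and Step (i), the second term vanishes if $\partial_\theta g_{\hat\theta}(x_i)=0$.
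Otherwise, its absolute value is at most $Ak$, and sample $i$ pays the penalty $\lambda$.
Hence
\begin{align}
    \Pi(\theta_0,z)\ge e^{-\mL(\hat\theta)}\ge e^{-\mL(\theta^*)}\ge e^{-4n}. \label{eq:fit}
\end{align}

\textbf{Step (iv). One pattern}:
Fix a deterministic pair $(\theta_0,z)$ with $D=\|\theta_0-\theta^*\|/L>0$.
The factors $w(\zeta_i)$ are independent, and $\Delta_i$ is independent of $a_i$.
Condition on all variables except one gate $a_{il}$ for which $|\Delta_{il}|$ is largest.
Then $\zeta_i$ is uniform on an interval of length $2A\|\Delta_i\|_\infty$.
Since $\int w\le2\sqrt\pi+2Ak/L$, we get
\begin{align*}
    \Ep[w(\zeta_i)\mid\Delta_i]\le\frac{\sqrt\pi/A+k/L}{\|\Delta_i\|_\infty}\le\frac{3k\sqrt\lambda}{L\|\Delta_i\|_\infty}.
\end{align*}
By \eqref{eq:sigma}, $\Delta_{il}$ is within $2$ of $z_{il}+v_{il}^\top(\theta_0-\theta^*)/L$.
The latter variables are independent Gaussians with variance $D^2$.
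Thus $M_i=\max\{1,\|\Delta_i\|_\infty\}$ satisfies
\begin{align*}
    \Pp(M_i\le t)\le\Big(\frac{2(t+2)}{\sqrt{2\pi}D}\Big)^k\le\Big(\frac{3t}D\Big)^k\qquad(t\ge1),
\end{align*}
and this probability is zero for $t<1$.
As $k\ge2$, it follows that
\begin{align*}
    \Ep[1/M_i]\le\int_0^\infty\min\{1,9/(Du)^2\}\,du=6/D.
\end{align*}
Separating the event $\|\Delta_i\|_\infty\le1$, we conclude that
\begin{align}
    \Ep\,w(\zeta_i)\le\Big(\frac3D\Big)^k+\frac{18k\sqrt\lambda}{LD}. \label{eq:one}
\end{align}

\textbf{Step (v). Union bound}:
Take an integer $j\ge37$ with $2^j\le2r/L$.
By comparing volumes, at most $(5\cdot2^j)^p$ points of $\mathcal T$ have $D\in[2^j,2^{j+1})$.
By Markov's inequality and \eqref{eq:one}, the probability that $\Pi(\theta_0,z)\ge e^{-4n}$ for some such $\theta_0$ and some $z\in\mathcal Z$ is at most $q_j^n$, where
\begin{align*}
    q_j=e^{4+5k}(5\cdot2^j)^\gamma\Big\{\Big(\frac3{2^j}\Big)^k+\frac{18k\sqrt\lambda}{2^jL}\Big\}.
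\end{align*}
By \eqref{eq:range}, we have $e^{4+5k}5^\gamma\le e^{21\gamma}$ and $18k\,2^{\gamma-1}\le e^{5\gamma}$.
Using $k\ge2\gamma$ in the first term and $2^j\le2r/L$ in the second, we obtain
\begin{align*}
    q_j\le\Big(\frac{9e^{21}}{2^{37}}\Big)^\gamma+e^{26\gamma}\,\frac{r^{\gamma-1}\sqrt\lambda}{L^\gamma}.
\end{align*}
The first term is less than $0.09$.
Since $L^\gamma=e^{30\gamma}r^{\gamma-1}\sqrt\ell$, the second term is at most $e^{-4}\sqrt{30}<0.11$.
Hence $q_j\le1/e$.

There are at most $r$ such values of $j$.
Outside these events and $E^c$, inequality \eqref{eq:fit} forces $\|\theta_0-\theta^*\|<2^{37}L$, and so $\|\hat\theta-\theta^*\|\le2^{38}L$.
The error never exceeds $2r$. Therefore
\begin{align*}
    \Ep\|\hat\theta-\theta^*\|^2\le2^{76}L^2+4r^2(r+3)e^{-n/(3\lambda)}.
\end{align*}
By \eqref{eq:range} and $n\ge270\log^2(er)$, we have $n/(3\lambda)\ge3\log(er)$.
The last term is thus at most $1\le\Psi_\gamma(r)$, which proves the theorem.
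\end{proof}

\subsection{The Underparameterized Case}

\begin{proof}[Proof of Corollary \ref{cor:curve}]
The case $\gamma\ge1$ follows from Theorems \ref{thm:lower} and \ref{thm:upper}.
Let $\gamma<1$.
Give the coordinates of $\theta^*$ independent priors with density $b^{-1}\cos^2(\pi t/(2b))$ on $[-b,b]$, where $b=r/\sqrt p$.
Each prior has Fisher information $\pi^2p/r^2$.
The multivariate van Trees inequality \cite{gill} gives
\begin{align*}
    \mR(\mM)\ge\frac{p^2}{n\,\Ep\tr F(\theta^*)+\pi^2p^2/r^2}\ge\frac\gamma{1+\pi^2}.
\end{align*}
For $\gamma\le1/4$, least squares in Gaussian linear regression has risk $p/(n-p-1)\le2\gamma$.
For $1/4<\gamma<1$, we apply Theorem \ref{thm:upper} to the first $p$ samples and obtain risk at most $C\le4C\gamma$.
\end{proof}

\section{Proof for Specific Models}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Let $\theta^*$ be uniform on $\Theta$, let $R$ be the average risk of an estimator, and put $q=p-n$.
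Given $X$, choose measurably an $n$-dimensional subspace containing $\phi(x_1),\dots,\phi(x_n)$.
Let $\theta_\parallel$ and $\theta_\perp$ be the components of $\theta^*$ in this subspace and in its orthogonal complement.

Given $(\theta_\parallel,X)$, the vector $\theta_\perp$ is uniform on a $q$-dimensional ball of radius $\varrho=(r^2-\|\theta_\parallel\|^2)^{1/2}$.
This ball contains a cube of side $2\varrho/\sqrt q$.
The ratio $\varrho^2/r^2$ has the law $\mathrm{Beta}(q/2+1,n/2)$, so $\Ep[r^2/\varrho^2]=p/q$.
Jensen's inequality now gives $h(\theta_\perp\mid\theta_\parallel,X)\ge\frac q2\log(4r^2/p)$.

Given $(\theta_\parallel,X)$, observing $Y$ is equivalent to observing $(e_{\theta^*}(x_i)+\varepsilon_i)_{i\le n}$.
Thus $I(\theta_\perp;Y\mid\theta_\parallel,X)\le\frac n2\log(1+\delta^2)$. Consequently,
\begin{align*}
    \frac q2\log\frac{2\pi eR}q\ge h(\theta_\perp\mid Y,\theta_\parallel,X)\ge\frac q2\log\frac{4r^2}p-\frac n2\log(1+\delta^2),
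\end{align*}
which is the first claim.

For the second claim, fix $x$ and a unit vector $u$, and write $g(t)=g_{tu}(x)$ for $|t|\le r$.
By the definition of $\beta$ and the Cauchy--Schwarz inequality, $|yg'''-(g^2/2)'''|\le\beta$ for every $y\in\R$.
Hence $g'''=0$, and $g(t)=c_0+c_1t+c_2t^2$ with $c_0=g_0(x)$ and $c_1=u^\top\partial_\theta g_0(x)$.
It follows that $|6c_1c_2+12c_2^2t|\le\beta$.
Taking $t=\pm r$ gives $c_2^2\le\beta/(12r)$.
With $\phi=\partial_\theta g_0$, we obtain $e_{tu}(x)^2=c_2^2t^4\le\beta r^3/12$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ridge}]
The vectors $w_i=\sum_la_{il}v_{il}/\|a_i\|$ are i.i.d.\ standard Gaussian.
Let $W$ be the $n\times p$ matrix with rows $w_i^\top$, and let $W^+=W^\top(WW^\top)^{-1}$.
By \eqref{eq:sigma},
\begin{align*}
    g_\theta(x_i)-g_{\theta^*}(x_i)=\frac{A\|a_i\|}L\big\{w_i^\top(\theta-\theta^*)+\kappa_i(\theta)\big\},
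\end{align*}
where $\kappa_i$ is continuous on $\R^p$ and $|\kappa_i|\le2L\sqrt k$.
Put $\tilde\varepsilon_i=L\varepsilon_i/(A\|a_i\|)$.
Every fixed point of
\begin{align*}
    \Gamma(\theta)=W^+\big(W\theta^*+\tilde\varepsilon-\kappa(\theta)\big)
\end{align*}
satisfies $g_\theta(x_i)=y_i$ for all $i$.

For large $n$, we have $k\ge3$, so $\Ep\|a_i\|^{-2}$ is bounded and $\Ep\,\tilde\varepsilon_i^2\le C_\gamma\lambda\le C_\gamma L^2$.
By the law of large numbers and \cite[Theorem II.13]{ds}, the bounds $\|\tilde\varepsilon\|\le C_\gamma L\sqrt n$ and $\|W^+\|_{op}\le C_\gamma/\sqrt n$ hold with probability tending to one.
The matrix $W^+W$ projects onto a uniformly random $n$-dimensional subspace, so $\|W^+W\theta^*\|\to r/\sqrt\gamma$ in probability.
Hence, with probability tending to one, $\Gamma$ maps $\R^p$ into the ball of radius $r'=r/\sqrt\gamma+C_\gamma\sqrt{\Psi_\gamma(r)}$.

By Brouwer's theorem, this ball contains an interpolator.
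If $r'\ge r$, the claim is trivial.
Otherwise the interpolator lies in $\Theta$, and comparing objective values gives $\|\hat\theta_\tau\|\le r'$ for every $\tau>0$.
Thus $\|\hat\theta_\tau-\theta^*\|\ge r-r'$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{aras} E.~Aras, K.-Y.~Lee, A.~Pananjady, and T.~A.~Courtade. A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors. In \textit{IEEE International Symposium on Information Theory}, 2019.
\bibitem{bh} N.~Belili and H.~Heinich. Distances de Wasserstein et de Zolotarev. \textit{C. R. Acad. Sci. Paris S\'er. I}, 330, 2000.
\bibitem{belkin} M.~Belkin, D.~Hsu, S.~Ma, and S.~Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \textit{Proc. Natl. Acad. Sci. USA}, 116, 2019.
\bibitem{bb} K.~Bo{\l}botowski and G.~Bouchitt\'e. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\R^d)$. arXiv:2511.00232, 2025.
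\bibitem{ds} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces}, volume 1. North-Holland, 2001.
\bibitem{dicker} L.~H.~Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \textit{Bernoulli}, 22, 2016.
\bibitem{eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \textit{Probab. Theory Related Fields}, 176, 2020.
\bibitem{gill} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli}, 1, 1995.
\bibitem{hastie} T.~Hastie, A.~Montanari, S.~Rosset, and R.~J.~Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \textit{Ann. Statist.}, 50, 2022.
\bibitem{hs} S.~Hochreiter and J.~Schmidhuber. Flat minima. \textit{Neural Computation}, 9, 1997.
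\bibitem{holz} D.~Holzm\"uller. On the universality of the double descent peak in ridgeless regression. In \textit{International Conference on Learning Representations}, 2021.
\bibitem{ll} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \textit{Israel J. Math.}, 55, 1986.
\bibitem{lee} K.-Y.~Lee and T.~A.~Courtade. Linear models are most favorable among generalized linear models. arXiv:2006.05492, 2020.
\bibitem{mei} S.~Mei and A.~Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. \textit{Comm. Pure Appl. Math.}, 75, 2022.
\bibitem{mourtada} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \textit{Ann. Statist.}, 50, 2022.
\bibitem{ni} R.~Nakada and M.~Imaizumi. Asymptotic risk of overparameterized likelihood models: double descent theory for deep neural networks. arXiv:2103.00500, 2021.
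\bibitem{pw} Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \textit{IEEE Trans. Inform. Theory}, 62, 2016.
\bibitem{rio} E.~Rio. Upper bounds for minimal distances in the central limit theorem. \textit{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45, 2009.
\bibitem{schuchman} L.~Schuchman. Dither signals and their effect on quantization noise. \textit{IEEE Trans. Commun. Technol.}, 12, 1964.
\bibitem{sz} I.~Seroussi and O.~Zeitouni. Lower bounds on the generalization error of nonlinear learning models. arXiv:2103.14723, 2021.
\bibitem{shannon} C.~E.~Shannon. Communication in the presence of noise. \textit{Proc. IRE}, 37, 1949.
\bibitem{wv} Y.~Wu and S.~Verd\'u. Optimal phase transitions in compressed sensing. \textit{IEEE Trans. Inform. Theory}, 58, 2012.
\end{thebibliography}

\end{document}
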